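# Monotone bifunctions as generators of contraction semigroups in spaces of nontrivial type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a contraction semigroup on a complete metric space with a convex structure and of nontrivial type has Lipschitz trajectories through a dense set of points. As a consequence, the semigroup is generated by a monotone bifunction with dense domain, the evolution being expressed through the Fitzpatrick transform. In particular, Kōmura's theorem that the infinitesimal generator is densely defined holds on closed convex subsets of every superreflexive Banach space, with no smoothness assumption on the norm. In a Hadamard space, the Fitzpatrick transform gives a bijection between contraction semigroups on closed convex subsets and monotone operators that satisfy the range condition.

**Keywords:** Monotone bifunction; Fitzpatrick transform; Nonlinear semigroup; Metric type; Hadamard space

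**AMS Subject Classification:** 47H20; 47H05; 46B07; 53C23

## 1. Introduction

A *contraction semigroup* on a nonempty metric space $C$ is a family $S=(S_t)_{t\ge0}$ of nonexpansive maps $C\to C$ such that $S_0=I$, $S_{t+s}=S_tS_s$, and every trajectory $t\mapsto S_tx$ is continuous. When $C$ lies in a Banach space, its infinitesimal generator, with the usual sign for monotone operators, is

$$A^0x=\lim_{t\downarrow0}\frac{x-S_tx}{t}.$$

The domain $D(A^0)$ consists of the points where this limit exists in norm.

Kōmura [18] proved that $D(A^0)$ is dense in $C$ whenever $C$ is a closed convex subset of a Hilbert space. With the work of Crandall and Pazy [13], this identifies such semigroups with maximal monotone operators. The passage from operators to semigroups extends to all Banach spaces [11], but the opposite passage is much less understood. Baillon [3] carried it out in uniformly smooth spaces, and Reich [22] in reflexive spaces with a uniformly Gâteaux differentiable norm. Their method is to prove that the resolvents of $(I-S_t)/t$ converge as $t\downarrow0$. Without smoothness this convergence can fail, already in dimension three [12]. In finite dimensions one can pass to subsequences. In infinite dimensions we know of no earlier result that gives even one Lipschitz trajectory in a general uniformly convex space.

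Our starting point is the description of monotone operators by bifunctions due to Alizadeh and Hadjisavvas [1]. Their normal bifunctions may have an arbitrary domain, and their Fitzpatrick transform, modelled on [15], identifies the graph of an operator with no convexity in the second variable [1, Theorem 3.2]. This is the generality that a generator requires. Moreover, a bifunction involves neither derivatives nor a dual space. We therefore ask whether every contraction semigroup is generated by a monotone bifunction. We will prove the following.

- The answer is positive on complete metric spaces with a convex structure and of nontrivial type (Definition 3.1 and Theorem 3.5). These include all closed convex subsets of Banach spaces that do not contain $\ell_1^n$ uniformly, and all Hadamard spaces. The main point is that the Lipschitz trajectories start from a dense set (Theorem 3.4).
- Kōmura's theorem holds on closed convex subsets of every Banach space with nontrivial type and the Radon–Nikodym property, hence of every superreflexive space. If the norm is uniformly convex, each Lipschitz trajectory has a right derivative everywhere (Theorem 3.6).
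- In a Hadamard space, contraction semigroups on closed convex subsets correspond bijectively to monotone operators satisfying the range condition (Theorem 4.2). Each is the continuous limit of the proximal point method for a bifunction that is maximal in the sense of Blum and Oettli [5].

In metric spaces, semigroups have been constructed from operators in [9, 23], and evolutions have recently been constructed from bifunctions in [10]. Our results go in the converse direction.

The proof of density does not show that any resolvents converge. Instead, we interrupt the semigroup at random times by small pulls towards a given point. (Random products of linear semigroups were studied by Kurtz [19].) Nontrivial type forces the resulting random orbit to concentrate near a single point, which behaves almost like a value of the resolvent. We then repeat this construction on smaller and smaller time scales, with summable losses.

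## 2. The generating bifunction of a semigroup

In what follows, $(C,d)$ is a metric space. As in [1], a function $F:C\times C\to\overline{\mathbb R}$ is a *normal bifunction* if there is a nonempty set $D(F)$ such that $F(x,y)=-\infty$ exactly when $x\notin D(F)$. It is *monotone* if $F(x,y)\le-F(y,x)$ for all $x,y$.

Suppose that $F$ is finite on $D(F)\times C$. For $x\in C$ and a function $v:C\to\overline{\mathbb R}$, define the *Fitzpatrick transform*

$$\varphi_F(x,v)=\sup_{y\in D(F)}\big(v(y)+F(y,x)\big).$$

If $C$ is a Banach space and $v(y)=\langle x^*,y-x\rangle$, this is the transform of [1] minus $\langle x^*,x\rangle$. To a curve $u:[0,\infty)\to C$ we attach the functions

$$\dot u(t)(y)=\limsup_{h\downarrow0}\frac{d^2(u(t+h),y)-d^2(u(t),y)}{2h}.$$

For a differentiable curve in a Hilbert space, $\dot u(t)(y)=\langle-u'(t),y-u(t)\rangle$.

**Definition 2.1:** The bifunction $F$ *generates* the contraction semigroup $S$ if the continuous curves $u:[0,\infty)\to C$ that satisfy

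$$\varphi_F(u(t),\dot u(t))\le0,\qquad\forall t\ge0,\tag{1}$$

are exactly the trajectories of $S$.

Given $S$, set

$$\omega_x(t)=\max_{0\le s\le t}d(S_sx,x),\qquad \ell(x)=\sup_{t>0}\frac{d(S_tx,x)}{t},\qquad D(S)=\{x:\ell(x)<\infty\}.$$

The function $\ell$ is lsc, and $\ell(x)$ is the Lipschitz constant of the trajectory of $x$. In particular, $D(S)$ is invariant under $S$. Since $t\mapsto d(S_tx,x)$ is subadditive, we have $\ell(x)=\lim_{t\downarrow0}d(S_tx,x)/t$ and

$$d(S_tx,x)\le(t/s+1)\,\omega_x(s),\qquad\forall s,t>0.\tag{2}$$

Now define

$$H(x,y)=\limsup_{h\downarrow0}\frac{d^2(S_hx,y)-d^2(x,y)}{2h},\qquad 
F_S(x,y)=\begin{cases}\min\{H(x,y),-H(y,x)\},&x\in D(S),\\-\infty,&x\notin D(S).\end{cases}$$

In a Hilbert space this gives $F_S(x,y)=\langle A^0x,y-x\rangle$ for $x\in D(A^0)$.

**Lemma 2.2:** *Assume that $D(S)\ne\emptyset$. Then $F_S$ is a monotone normal bifunction with domain $D(S)$, and $|F_S(x,y)|\le\ell(x)d(x,y)$ for $x\in D(S)$. For each $w\in D(S)$ and $y\in C$,*

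$$F_S(S_sw,y)=\frac{d}{ds}\,\frac12d^2(S_sw,y)\quad\text{for a.e. }s>0.\tag{3}$$

**Proof:** Let $x\in D(S)$. Clearly $|H(x,y)|\le\ell(x)d(x,y)$. Also $d(S_hy,x)\le d(y,x)+h\ell(x)$, so $H(y,x)\le\ell(x)d(x,y)$. This proves the bound. For $x,y\in D(S)$ we have $F_S(x,y)\le H(x,y)\le-F_S(y,x)$, so $F_S$ is monotone.

The function $g(s)=\frac12d^2(S_sw,y)$ is locally Lipschitz. Let $s>0$ be a point of differentiability. Then $H(S_sw,y)=g'(s)$. From $d(S_hy,S_sw)\le d(y,S_{s-h}w)$ we get $H(y,S_sw)\le-g'(s)$, and (3) follows. $\square$

The next proof uses Bénilan's method of doubling the time variable [4].

**Proposition 2.3:** *If $D(S)$ is dense in $C$, then $F_S$ generates $S$.*

**Proof:** If $u$ is a trajectory and $y\in D(S)$, then $\dot u(t)(y)=H(u(t),y)$ and $F_S(y,u(t))\le-H(u(t),y)$. Hence (1) holds.

Conversely, let $u$ be continuous and satisfy (1). Fix $w\in D(S)$ and put $\phi(s,t)=\frac12d^2(S_sw,u(t))$. By (1), the upper right Dini derivative in $t$ satisfies

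$$D_t^+\phi(s,t)\le-F_S(S_sw,u(t))\le\ell(w)\,d(S_sw,u(t)).$$

Thus the difference quotients of $\phi$ in $t$ are locally uniformly bounded from above. By (3), for each $t$ we have $D_t^+\phi(s,t)\le-\partial_s\phi(s,t)$ for a.e. $s$. Let $\Psi(t)=\int_t^{t+\varepsilon}\phi(s,t)\,ds$, where $\varepsilon>0$. Fatou's lemma gives

$$D^+\Psi(t)\le\phi(t+\varepsilon,t)-\phi(t,t)-\int_t^{t+\varepsilon}\partial_s\phi(s,t)\,ds=0.$$

So the continuous function $\Psi$ is nonincreasing. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we obtain $d(S_tw,u(t))\le d(w,u(0))$. Letting $w\to u(0)$ gives $u(t)=S_tu(0)$. $\square$

**Remark 1:** The set $D(S)$ may be empty. On $C=\{\mathbf 1_{[0,a]}:a\ge0\}\subseteq L^2(0,\infty)$, the semigroup $S_t\mathbf 1_{[0,a]}=\mathbf 1_{[0,a+t]}$ moves every point by $\sqrt t$. So some convexity of $C$ is needed.

## 3. Density of the domain

**Definition 3.1:** (a) The space $C$ has a *convex structure* if for every $x\in C$ and $\theta\in(0,1)$ there is a map $P=P_{x,\theta}:C\to C$ such that

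$$d(Pz,Pw)\le(1-\theta)\,d(z,w),\qquad d(Pz,z)\le\theta\,d(x,z),\qquad\forall z,w\in C.\tag{4}$$

(b) Let $\tau_n$ be the least constant with the following property: if $a\ge0$ and $f:\{-1,1\}^n\to C$ sends adjacent vertices to points at distance at most $a/n$, then

$$2^{-n}\sum_{\epsilon\in\{-1,1\}^n}d(f(\epsilon),f(-\epsilon))\le\tau_n\,a.$$

The space $C$ has *nontrivial type* if $\tau_n\to0$.

Convex subsets of Banach spaces and of Hadamard spaces have a convex structure: let $Pz$ be the point of the segment from $z$ to $x$ at distance $\theta d(x,z)$ from $z$.

Condition (b) says that $C$ does not contain the Hamming cubes with uniformly bounded distortion [6]. It follows from Enflo type $p>1$, that is, from an inequality

$$\mathbb E\,d^p(f(\epsilon),f(-\epsilon))\le T^p\sum_{j=1}^n\mathbb E\,d^p(f(\epsilon),f(\epsilon^j)),$$

where $\epsilon$ is uniformly distributed and $\epsilon^j$ is $\epsilon$ with its $j$th sign reversed. Indeed, then $\tau_n\le Tn^{1/p-1}$. We will use two known instances.

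- Hadamard spaces have Enflo type 2, by the quadrilateral inequality and Enflo's induction [14].
- A Banach space that does not contain $\ell_1^n$ uniformly has Rademacher type $p$ for some $p>1$ [20], and hence Enflo type $p$ [16]. This applies to every superreflexive space.

In the next four statements, **$C$ is a complete metric space with a convex structure and of nontrivial type, and $S$ is a contraction semigroup on $C$.** The first lemma constructs a substitute for the resolvent.

**Lemma 3.2:** *Let $x\in C$ and $\lambda,\delta>0$. There exists $y\in C$ such that $d(x,y)\le3\omega_x(\lambda)$ and, for all $s\in[0,\lambda]$,*

$$\omega_y(s)\le\frac s\lambda\big(d(x,y)+2\omega_x(s)\big)+\delta,\tag{5}$$

$$d(y,S_sx)\le e^{-s/\lambda}d(x,y)+(1-e^{-s/\lambda})\,\omega_x(s)+\delta.\tag{6}$$

**Proof:** Write $\omega=\omega_x$. Fix $n\ge2$ and let $P=P_{x,1/n}$. By (4) and the triangle inequality,

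$$d(Pz,w)\le\Big(1-\frac1n\Big)d(z,w)+\frac1n\,d(x,w).\tag{7}$$

*Step 1: interrupted trajectories.* Let $\xi$ be a finite list of points of $(0,\lambda]$, and let $s\in[0,\lambda]$. If $t_1\le\dots\le t_k$ are the entries of $\xi$ not exceeding $s$, put

$$U_s^\xi=S_{s-t_k}\,P\,S_{t_k-t_{k-1}}\,P\cdots P\,S_{t_1},$$

with $U_s^\xi=S_s$ if $k=0$. Thus we follow the semigroup up to time $s$ and apply $P$ at each listed time. This map is Lipschitz with constant $(1-1/n)^k$.

Start this process at $z$, and compare its state at time $t\le s$ with $S_tx$. Their distance $e$ does not increase between the listed times. By (7), each application of $P$ replaces $e$ by at most $(1-1/n)e+\omega(s)/n$. Hence

$$d(U_s^\xi z,S_sx)\le q\,d(z,x)+(1-q)\,\omega(s),\qquad q=(1-1/n)^k.\tag{8}$$

The same argument shows that every intermediate state lies within $d(z,x)+2\omega(s)$ of $x$. By (4), each application of $P$ therefore moves the state by at most $(d(z,x)+2\omega(s))/n$. All subsequent maps are nonexpansive. Consequently,

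$$\text{deleting one entry of }\xi\text{ changes }U_s^\xi z\text{ by at most }\frac{d(z,x)+2\omega(s)}n.\tag{9}$$

Deleting the $k$ entries one at a time gives

$$d(U_s^\xi z,S_sz)\le\frac kn\big(d(z,x)+2\omega(s)\big).\tag{10}$$

*Step 2: periodic orbits.* Now let $\xi\in(0,\lambda]^n$. The Lipschitz constant of $U_\lambda^\xi$ is at most $(1-1/n)^n\le1/2$, so this map has a unique fixed point $Z(\xi)$. Inequality (8), with $s=\lambda$ and $z=Z(\xi)$, yields

$$d(Z(\xi),x)\le\omega(\lambda)+\frac{\omega(\lambda)}{1-q}\le3\omega(\lambda).$$

For any two such lists,

$$d(Z(\xi),Z(\xi'))\le2\,d\big(U_\lambda^\xi Z(\xi),U_\lambda^{\xi'}Z(\xi)\big).$$

Since $(t,z)\mapsto S_tz$ is jointly continuous, this shows that $Z$ is continuous. Together with (9), applied twice, it also shows that

$$d(Z(\xi),Z(\xi'))\le\frac{20\,\omega(\lambda)}n\quad\text{if }\xi,\xi'\text{ differ in one coordinate}.\tag{11}$$

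Let $\xi-s$ be the list obtained by subtracting $s$ from each entry, modulo $\lambda$, with representatives in $(0,\lambda]$. Setting $V=U_{\lambda-s}^{\xi-s}$, we have $U_\lambda^\xi=VU_s^\xi$ and $U_\lambda^{\xi-s}=U_s^\xi V$. By uniqueness of fixed points,

$$Z(\xi-s)=U_s^\xi Z(\xi).\tag{12}$$

*Step 3: concentration.* Let $\xi$ be uniformly distributed on $(0,\lambda]^n$. Take two independent copies $\xi^{1},\xi^{-1}$, and consider the random map

$$f(\epsilon)=Z(\xi_1^{\epsilon_1},\dots,\xi_n^{\epsilon_n}),\qquad\epsilon\in\{-1,1\}^n.$$

For each fixed $\epsilon$, the points $f(\epsilon)$ and $f(-\epsilon)$ are independent copies of $Z(\xi)$. By (11) and the definition of $\tau_n$, their expected distance is at most $\delta_n:=20\,\omega(\lambda)\tau_n$. So there is a point $y$ in the range of $Z$ such that $\mathbb E\,d(Z(\xi),y)\le\delta_n$. In particular, $d(x,y)\le3\omega(\lambda)$.

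The list $\xi-s$ is also uniformly distributed. Thus (12) gives, for every $s\in[0,\lambda]$,

$$\mathbb E\,d(U_s^\xi y,y)\le\mathbb E\,d(y,Z(\xi))+\mathbb E\,d(Z(\xi-s),y)\le2\delta_n.$$

The number $k$ of entries not exceeding $s$ is binomial with parameters $n$ and $s/\lambda$. Hence $\mathbb E\,k/n=s/\lambda$ and $\bar q:=\mathbb E\,q=(1-s/(n\lambda))^n$. Taking expectations in (10) and (8) with $z=y$, we obtain

$$d(S_sy,y)\le\frac s\lambda\big(d(x,y)+2\omega(s)\big)+2\delta_n,$$

$$d(y,S_sx)\le\bar q\,d(x,y)+(1-\bar q)\,\omega(s)+2\delta_n.$$

The right-hand side of the first inequality is nondecreasing in $s$, so it also bounds $\omega_y(s)$. As $n\to\infty$, we have $\delta_n\to0$ and $\bar q\to e^{-s/\lambda}$ uniformly in $s$, while $d(x,y)\le3\omega(\lambda)$. Therefore (5) and (6) hold for $n$ large enough. $\square$

Combining (6) with $d(x,y)\le d(y,S_sx)+\omega_x(s)$ and $(1-e^{-a})^{-1}\le1+1/a$, we find

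$$d(x,y)\le\Big(2+\frac\lambda s\Big)\big(\omega_x(s)+\delta\big),\qquad0<s\le\lambda.\tag{13}$$

It matters that the coefficient of $\lambda/s$ here is exactly 1. This allows us to apply Lemma 3.2 infinitely many times.

**Lemma 3.3:** *Let $L>0$ and $0<s\le1$, and assume that $\omega_x(s)\le Ls$. Then there exists $y\in C$ with*

$$\ell(y)\le Le^{10\sqrt s},\qquad d(x,y)\le8Le^{10\sqrt s}\sqrt s.$$

**Proof:** Put $s_k=4^{-k}s$ and $\lambda_k=\sqrt{s_k}$, so that $s_k\le\lambda_k\le1$ and $\sum_{k\ge0}\lambda_k=2\sqrt s$. Let $L_0=L$ and $L_{k+1}=L_k(1+5\lambda_k)$. Then $L_k\le Le^{10\sqrt s}$ for all $k$. Starting from $x_0=x$, we construct points such that

$$\omega_{x_k}(s_k)\le L_ks_k,\qquad d(x_k,x_{k+1})\le4L_k\lambda_k.\tag{14}$$

Given $x_k$, let $x_{k+1}$ be provided by Lemma 3.2 for the data $x_k,\lambda_k,\delta$. Use (13) at time $s_k$ and (5) at time $s_{k+1}$, noting that $\omega_{x_k}(s_{k+1})\le L_k\lambda_k^2$. For fixed $k$ this gives

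$$d(x_k,x_{k+1})\le L_k\lambda_k(1+2\lambda_k)+O(\delta),\qquad\omega_{x_{k+1}}(s_{k+1})\le L_k(1+4\lambda_k)s_{k+1}+O(\delta).$$

A sufficiently small $\delta$ completes the induction.

By (14) and completeness, $(x_k)$ converges to a point $y$ at the required distance from $x$. By (2), $d(S_tx_k,x_k)\le L_k(t+s_k)$ for every $t>0$. Letting $k\to\infty$ gives the bound on $\ell(y)$. $\square$

**Theorem 3.4:** *For every $x\in C$ and $\lambda,\varepsilon>0$ there exists $y\in D(S)$ such that*

$$d(x,y)\le3\omega_x(\lambda)+\varepsilon,\qquad\lambda\ell(y)\le d(x,y)+\varepsilon,$$

*and (6) holds for all $s\in[0,\lambda]$ with $\varepsilon$ in place of $\delta$. In particular, $D(S)$ is dense in $C$.*

**Proof:** For $0<\sigma\le\min\{1,\lambda\}$, let $y_\sigma$ be given by Lemma 3.2 with $\delta=\sigma^2$. By (5), $\omega_{y_\sigma}(\sigma)\le L_\sigma\sigma$, where

$$L_\sigma=\frac{d(x,y_\sigma)+2\omega_x(\sigma)}\lambda+\sigma.$$

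These numbers are bounded, because $d(x,y_\sigma)\le3\omega_x(\lambda)$. Lemma 3.3 provides a point $y$ with $d(y,y_\sigma)=O(\sqrt\sigma)$ and $\ell(y)\le L_\sigma+O(\sqrt\sigma)$. Since $\omega_x(\sigma)\to0$, this point satisfies all the required inequalities when $\sigma$ is small. Density follows by letting $\lambda$ and $\varepsilon$ tend to 0. $\square$

Combining this with Lemma 2.2 and Proposition 2.3, we obtain the following.

**Theorem 3.5:** *The bifunction $F_S$ is normal and monotone, its domain is dense in $C$, and it generates $S$.*

**Remark 1:** Theorem 3.4 also gives

$$\omega_x(t)\le\inf_{y\in D(S)}\big(2d(x,y)+t\,\ell(y)\big)\le9\,\omega_x(t),\qquad t>0.$$

Thus the modulus of continuity of a trajectory measures its approximation by Lipschitz trajectories. The constants do not depend on the rate at which $\tau_n\to0$.

We now return to the infinitesimal generator. The Radon–Nikodym property of a Banach space $X$ is equivalent to the almost everywhere differentiability of all Lipschitz curves in $X$. Reflexive spaces have it.

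**Theorem 3.6:** *Let $X$ be a Banach space with the Radon–Nikodym property that does not contain $\ell_1^n$ uniformly, for instance any superreflexive space. Let $S$ be a contraction semigroup on a nonempty closed convex set $C\subseteq X$. Then:*

*(i) $D(A^0)$ is dense in $C$.*

*(ii) For $x\in D(S)$, the trajectory of $x$ is the unique locally absolutely continuous curve $u$ in $C$ with $u(0)=x$ and $u'(t)+A^0u(t)=0$ a.e. Moreover, $A^0$ determines $S$.*

*(iii) If $X$ is uniformly convex, then $D(A^0)=D(S)$. Hence, for $x\in D(S)$, the equation $\frac{d^+}{dt}S_tx+A^0S_tx=0$ holds for every $t\ge0$.*

**Proof:** For $x\in D(S)$ the trajectory is differentiable a.e. At each point of differentiability, $S_tx\in D(A^0)$ and the derivative equals $-A^0S_tx$. With Theorem 3.4, this proves (i) and the existence part of (ii).

If $u$ is any solution, then $u(t+h)=S_hu(t)+o(h)$ as $h\downarrow0$, for a.e. $t$. So the locally absolutely continuous function $\|u(t)-S_tx\|$ has nonpositive derivative a.e., and it vanishes identically. Two semigroups on $C$ with the same generator therefore have the same Lipschitz trajectories, and they coincide by density.

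For (iii), the inclusion $D(A^0)\subseteq D(S)$ is clear. Let $x\in D(S)$. We may assume that $L=\ell(x)>0$. Put $v_s=(S_sx-x)/s$, so that $\|v_s\|\le L$. Given $\eta\in(0,L)$, lower semicontinuity of $\ell$ provides $\lambda>0$ such that $\ell(y)\ge L-\eta$ whenever $\|y-x\|\le4L\lambda$.

For $0<\varepsilon\le L\lambda$, take $y$ from Theorem 3.4. Then $r=\|y-x\|\le4L\lambda$, and hence $r\ge\lambda(L-\eta)-\varepsilon$. Choose $j\in X^*$ of norm one with $j(y-x)=r$. By (6), for all $s\in(0,\lambda]$,

$$j(S_sx-x)\ge r-\|y-S_sx\|\ge(1-e^{-s/\lambda})(r-Ls)-\varepsilon.$$

Apply this at two times $s,s'$, divide by these times, add, and let $\varepsilon\downarrow0$. We get

$$\|v_s+v_{s'}\|\ge b(s)+b(s'),\qquad b(s)=\frac{1-e^{-s/\lambda}}s\big(\lambda(L-\eta)-Ls\big).$$

As $s\downarrow0$, $b(s)\to L-\eta$. Since $\eta$ is arbitrary, $\|v_s+v_{s'}\|\to2L$ as $s,s'\downarrow0$. By uniform convexity, $(v_s)$ is Cauchy, so $x\in D(A^0)$. $\square$

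The argument for (iii) is in the spirit of Plant [21], who treated semigroups already known to come from an accretive operator satisfying the range condition.

**Remark 2:** The bifunction can determine the semigroup when $A^0$ does not. Here is an example of the kind given in [11]. On $\{f\in C[0,1]:f\ge0,\ f(0)=0\}$, let $S_tf=(f-t)^+$. The quotients $(f-S_tf)/t$ tend pointwise to the indicator of $\{f>0\}$, so $D(A^0)=\{0\}$. However, every trajectory is Lipschitz, and Proposition 2.3 applies.

## 4. BO-maximal bifunctions in Hadamard spaces

Let $X$ be a Hadamard space, that is, a complete CAT(0) space. Using the Alexandrov angle, put

$$\langle xz,xy\rangle=d(x,z)\,d(x,y)\cos\angle_x(z,y),$$

with value 0 if $x\in\{y,z\}$. We will use the following standard facts [2, 7]. This expression is continuous in $y$ and jointly lsc. Moreover,

$$2\langle xz,xy\rangle\ge d^2(x,z)+d^2(x,y)-d^2(z,y),\tag{15}$$

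$$d^2(z,y)+d^2(z',x)-d^2(z,x)-d^2(z',y)\le2\,d(x,y)\,d(z,z').\tag{16}$$

Let $V_x$ be the set of functions $v=a\langle xz,x\,\cdot\,\rangle$ with $a>0$ and $z\in X$, and write $|v|=a\,d(x,z)$. These functions play the role of $y\mapsto\langle x^*,y-x\rangle$.

An *operator* $A$ assigns to each $x$ a set $A(x)\subseteq V_x$. It is *monotone* if $v(x')+v'(x)\le0$ whenever $v\in A(x)$ and $v'\in A(x')$. It satisfies the *range condition* if for all $z\in X$ and $\lambda>0$ there exists $x$ with

$$\lambda^{-1}\langle xz,x\,\cdot\,\rangle\in A(x).\tag{17}$$

In a Hilbert space, monotonicity and the range condition together amount to maximal monotonicity. In Hadamard spaces, maximality does not imply the range condition in general; see [8].

Following [1], put $G_A(x,y)=\sup_{v\in A(x)}v(y)$. Call a monotone normal bifunction $F$ on $X$ *BO-maximal* if, for all $x\in X$ and $v\in V_x$,

$$F(y,x)+v(y)\le0,\ \forall y\in X\quad\Longrightarrow\quad v(y)\le F(x,y),\ \forall y\in X.$$

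**Lemma 4.1:** *Let $A$ be monotone and satisfy the range condition. Then (17) has a unique solution $x=J_\lambda z$, and $J_\lambda$ is nonexpansive. The operator $A$ is maximal monotone, and $G_A$ is BO-maximal.*

**Proof:** Let $x$ solve (17) for $(z,\lambda)$, and let $x'$ solve it for $(z',\mu)$. Monotonicity and (15) give

$$\frac{d^2(x,z)+d^2(x,x')-d^2(z,x')}{\lambda}+\frac{d^2(x',z')+d^2(x,x')-d^2(z',x)}{\mu}\le0.\tag{18}$$

For $\mu=\lambda$, inequality (16) yields $d(x,x')\le d(z,z')$.

If $v=\lambda^{-1}\langle xz,x\,\cdot\,\rangle$ is monotonically related to all of $A$, the same computation with $x'=J_\lambda z$ gives $x=x'$. Thus $v\in A(x)$, and $A$ is maximal. Finally, the premise of BO-maximality for $G_A$ says that $v$ is monotonically related to $A$. Hence $v\in A(x)$ and $v\le G_A(x,\cdot)$. $\square$

For a contraction semigroup $S$ on a nonempty closed convex set $C\subseteq X$, define

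$$A_S(x)=\{v\in V_x:\varphi_{F_S}(x,v)\le0\}\quad(x\in C),\qquad A_S(x)=\emptyset\quad(x\notin C).$$

**Theorem 4.2:** *The map $S\mapsto A_S$ is a bijection from the contraction semigroups on nonempty closed convex subsets of $X$ onto the monotone operators that satisfy the range condition. Its inverse is given by*

$$C=\overline{D(A_S)},\qquad S_tw=\lim_{n\to\infty}J_{t/n}^{\,n}w\quad(w\in C,\ t>0).\tag{19}$$

*Furthermore, $\varphi_{F_S}(x,v)\ge0$ for all $x\in C$ and $v\in V_x$, with equality if and only if $v\in A_S(x)$.*

**Proof:** *Step 1: the Fitzpatrick inequality.* For $x\in C$, we have $v\in A_S(x)$ if and only if

$$\frac12d^2(S_tw,x)+\int_0^tv(S_sw)\,ds\le\frac12d^2(w,x),\qquad\forall w\in C,\ t\ge0.\tag{20}$$

Indeed, if $v\in A_S(x)$, then integrating (3) gives (20) for $w\in D(S)$, and this set is dense by Theorem 3.4. Conversely, (20) gives $F_S(w,x)\le H(w,x)\le-v(w)$.

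Taking $w=x$ in (20), we get $\omega_x(t)\le2|v|t$. So $x\in D(S)$, and $y=x$ contributes the value 0 to the supremum defining $\varphi_{F_S}(x,v)$. This proves the last assertion.

*Step 2: monotonicity.* Let $v\in A_S(x)$ and $v'\in A_S(x')$, and let $m\in C$ be the midpoint of $x$ and $x'$. The point $m$ minimizes $d^2(\cdot,x)+d^2(\cdot,x')$. Adding the two inequalities (20) with $w=m$ therefore gives $\int_0^t(v+v')(S_sm)\,ds\le0$. Divide by $t$ and let $t\downarrow0$. We obtain

$$\tfrac12\big(v(x')+v'(x)\big)=v(m)+v'(m)\le0.$$

*Step 3: the range condition.* We adapt the asymptotic center method used in [3, 22]. Fix $z\in X$ and $\lambda>0$, and let $\pi$ be the metric projection onto $C$. For $h>0$, the contraction principle gives a point $x_h$ on the segment from $z$ to $p_h=S_h\pi x_h$ such that

$$d(x_h,p_h)=\frac h\lambda\,d(x_h,z).$$

For $w\in D(S)$ we have $d(p_h,w)\le d(x_h,w)+h\ell(w)$. Convexity of the distance then yields

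$$d(x_h,w)\le d(z,w)+\lambda\ell(w).\tag{21}$$

Thus $(x_h)$ is bounded, and $d(x_h,C)\to0$ as $h\downarrow0$.

Unless some of the points coincide, $\angle_{x_h}(p_h,y)\ge\pi-\angle_{x_h}(z,y)$. In all cases, (15) gives

$$d^2(p_h,y)-d^2(x_h,y)\ge\frac{2h}\lambda\langle x_hz,x_hy\rangle.$$

Take $y=S_hw$ with $w\in C$, and use $d(p_h,S_hw)\le d(x_h,w)$. Summing along the orbit of $w$, with $N=\lfloor t/h\rfloor$, we find

$$\frac12d^2(x_h,S_{Nh}w)+\frac h\lambda\sum_{k=1}^N\langle x_hz,x_hS_{kh}w\rangle\le\frac12d^2(x_h,w).\tag{22}$$

Let $\rho(y)$ be the limit of $d^2(x_{1/i},y)$ along a free ultrafilter on $\mathbb N$. This function is continuous and inherits the strong convexity of the squared distance. It therefore has a unique minimizer $x$, and

$$\rho(y)\ge\rho(x)+d^2(x,y),\qquad\forall y\in X.\tag{23}$$

Since $d(x_h,C)\to0$, we have $\rho(\pi y)\le\rho(y)$, so $x\in C$. The functions $d^2(x_{1/i},\cdot)$ are uniformly Lipschitz on bounded sets, so they converge along the ultrafilter uniformly on compact sets. From (15) and (22) with $w=x$ we deduce

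$$\rho(S_tx)+\frac1\lambda\int_0^t\big(\rho(z)+\rho(S_sx)-d^2(z,S_sx)\big)\,ds\le\rho(x).$$

As $\rho(S_tx)\ge\rho(x)$, dividing by $t$ and letting $t\downarrow0$ gives $\rho(z)+\rho(x)\le d^2(z,x)$. By (23), this forces $\rho(x)=0$.

Hence a subsequence of $(x_{1/i})$ converges to $x$. Pass to the limit in (22) along this subsequence, using Fatou's lemma and the lower semicontinuity of the bracket. The result is (20) for $v=\lambda^{-1}\langle xz,x\,\cdot\,\rangle$. So $A_S$ satisfies the range condition.

*Step 4: recovery of $S$.* Let $w\in D(S)$, $L=\ell(w)$ and $w_k=J_\lambda^kw$. Passing to the limit in (21) gives $d(w_k,w)\le k\lambda L$. In particular, $D(A_S)$ is dense in $C$. By (20) and (15), the locally Lipschitz functions $e_k(s)=d^2(w_k,S_sw)$ satisfy

$$\lambda e_k'\le e_{k-1}-e_k\quad\text{a.e.},\qquad k\ge1.$$

The functions $E_k(s)=L^2\big((k\lambda-s)^2+\lambda s\big)$ satisfy the same relation with equality. Also $e_0\le E_0$ and $e_k(0)\le E_k(0)$. By induction, $e_k\le E_k$ for all $k$. Consequently,

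$$d(J_{t/n}^{\,n}w,S_tw)\le\frac{t\,\ell(w)}{\sqrt n}.$$

By density and nonexpansiveness, (19) holds on $C$. Thus $S\mapsto A_S$ is injective.

*Step 5: surjectivity.* This is the known direction [9]. We include the argument, which follows [11, 17]. Let $A$ be monotone and satisfy the range condition. Take $w\in D(A)$ and $v\in A(w)$, and put $L=|v|$. Monotonicity gives $d(J_\lambda w,w)\le\lambda L$, so

$$d(J_\lambda z,w)\le d(z,w)+\lambda L,\qquad\forall z\in X.$$

If $z$ is the midpoint of two points of $D(A)$, this inequality and (23)'s underlying strong convexity of $d^2$ give $J_\lambda z\to z$ as $\lambda\downarrow0$. Hence $C:=\overline{D(A)}$ is convex.

By (18), the numbers $a_{m,n}=d^2(J_\lambda^mw,J_\mu^nw)$ satisfy

$$(\lambda+\mu)\,a_{m,n}\le\mu\,a_{m-1,n}+\lambda\,a_{m,n-1}.$$

Induction, starting from $a_{m,0}\le(m\lambda L)^2$ and $a_{0,n}\le(n\mu L)^2$, gives

$$a_{m,n}\le L^2\big((m\lambda-n\mu)^2+m\lambda^2+n\mu^2\big).$$

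Therefore $J_\lambda^mw$ has a limit $S_tw$ as $\lambda\downarrow0$ and $m\lambda\to t$, and this limit is Lipschitz in $t$. By nonexpansiveness the limit exists for all $w\in C$ and defines a contraction semigroup on $C$.

Finally, let $v\in A(x)$, $w\in C$ and $w_k=J_\lambda^kw$. Monotonicity and (15) yield

$$\tfrac12d^2(w_k,x)+\lambda v(w_k)\le\tfrac12d^2(w_{k-1},x).$$

Summing and letting $\lambda\downarrow0$, we obtain (20). Thus $A\subseteq A_S$, and equality follows from Step 2 and the maximality of $A$. $\square$

In the language of equilibrium problems, the theorem has the following consequence.

**Corollary 4.3:** *Let $S$ be a contraction semigroup on a nonempty closed convex subset $C$ of a Hadamard space $X$. There is a BO-maximal monotone bifunction $G$ on $X$, with $\overline{D(G)}=C$, such that for all $z\in X$ and $\lambda>0$ the problem*

$$\text{find }x\text{ such that}\quad G(x,y)\ge\lambda^{-1}\langle xz,xy\rangle,\quad\forall y\in X,$$

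*has a unique solution $J_\lambda z$, and $S_tw=\lim_nJ_{t/n}^{\,n}w$ for all $w\in C$ and $t>0$.*

**Proof:** Take $G=G_{A_S}$, which is BO-maximal by Lemma 4.1. The operator $A^G(x)=\{v\in V_x:v\le G(x,\cdot)\}$ is monotone and contains $A_S$. By maximality, $A^G=A_S$, and Theorem 4.2 applies. $\square$

Two questions remain open. In Banach spaces, Theorem 3.6 does not provide an operator satisfying the range condition, whereas [3, 22] do so under their smoothness assumptions. We also do not know whether nontrivial type can be omitted from Theorem 3.4; it was used only in Step 3 of the proof of Lemma 3.2.
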